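# Set-valued equilibrium problems without lower semicontinuity in the finite-dimensional and relatively solid cases, and Browder variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** Alleche and Rădulescu proved the existence of solutions of strong and weak pseudo-monotone set-valued equilibrium problems, assuming hemicontinuity in the first variable and lower semicontinuity in the second. We show that in finite dimension the lower semicontinuity can be deleted, provided that hemicontinuity holds on a neighborhood of the compact set of coerciveness. For the strong problem, pseudo-monotonicity can at the same time be relaxed to quasi-monotonicity. The same is true in Hausdorff topological vector spaces when the convex hulls of the strict zero sublevel sets are relatively solid, that is, empty or with interior points in a closed affine hull that is a Baire space. These results follow from one theorem, which also contains the two original ones. Examples show that neither the neighborhood nor the solidity can simply be omitted. We also answer a question of the same authors on upper demicontinuous Browder variational inclusions.

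**Keywords** Equilibrium problem · Set-valued mapping · Hemicontinuity · Quasi-monotonicity · Minty lemma · Variational inclusion

**Mathematics Subject Classification** 47J20 · 49J35 · 49J53 · 26B25

## 1 Introduction

Equilibrium problems provide a common framework for optimization, saddle point problems and variational inequalities, see [5,12]. Their set-valued versions play the same role for variational inclusions, see [1,15].

Let $C$ be a nonempty convex subset of a real Hausdorff topological vector space, and let $\Phi:C\times C\rightrightarrows\mathbb R\cup\{+\infty\}$ have nonempty values. We consider the *strong problem*

$$\text{find }x_0\in C\text{ such that }\Phi(x_0,y)\subset[0,+\infty]\quad\forall y\in C,\tag{Ssvep}$$

and the *weak problem*

$$\text{find }x_0\in C\text{ such that }\Phi(x_0,y)\cap[0,+\infty]\neq\emptyset\quad\forall y\in C.\tag{Wsvep}$$

Alleche and Rădulescu [1, Theorems 3.3 and 3.5] solved both problems for bifunctions that are nonnegative on the diagonal, pseudo-monotone, explicitly convexly quasi-convex in the second variable, and coercive with respect to a compact set $K$. Following the single-valued scheme of Bianchi and Schaible [4], they make two continuity assumptions, both on $K$. One is upper hemicontinuity in the first variable, which concerns only line segments. The other is lower semicontinuity in the second variable.

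For a single-valued bifunction $f$, this scheme has been refined considerably. Bianchi and Pini [3] and Castellani and Giuli [6], building on Aussel and Hadjisavvas [2], treat quasi-monotone bifunctions and replace hemicontinuity by a sign condition. Cotrina and Svensson [10] replace monotonicity by a finite intersection property. These results retain the closedness of the sets $\{y\mid f(x,y)\le0\}$.

The work closest to our purpose is that of Cotrina and García [8]. They allow $f(x,\cdot)$ not to be lower semicontinuous, but then impose the sign condition on a lower semicontinuous regularization of $f$, or assume upper semicontinuity in the first variable as in [12]. In finite dimension one may instead assume that one of the mappings $x\mapsto\{y\mid f(x,y)<0\}$ and $y\mapsto\{x\mid f(x,y)>0\}$ is lower semicontinuous, see [7] and [9, Theorem 3.1].

Our main objective is to show that, in finite dimension, hemicontinuity makes all these closedness and semicontinuity assumptions unnecessary. The simplest case of our result is the following.

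> *Let $C\subset\mathbb R^n$ be nonempty, compact and convex. Let $f:C\times C\to\mathbb R$ be quasi-monotone, zero on the diagonal, explicitly quasi-convex in its second variable and upper hemicontinuous in its first. Then there is $x_0\in C$ with $f(x_0,y)\ge0$ for all $y\in C$.*

For $f(x,y)=g(y)-g(x)$, this reflects the known fact that a quasi-convex function on $\mathbb R^n$ which is lower semicontinuous along lines is lower semicontinuous, see [11] and, for related results, [17]. For a general bifunction no such automatic semicontinuity holds (Example 1). We prove instead a Minty lemma for points that are only known to lie in the *closures* of the sublevel sets.

Section 2 introduces the hypotheses and compares them with those of [1]. Section 3 contains the main result, Theorem 3.4. It treats both problems in arbitrary dimension, with a relative interior condition where closedness fails, and it contains the two theorems of [1]. Counterexamples then show the limits of the result. Section 4 concerns Browder variational inclusions.

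## 2 Notations and preliminary results

Throughout, $X$ is a real vector space with two Hausdorff vector topologies $\tau$ and $\sigma$ that have the same closed convex sets. One may take $\sigma=\tau$, or the norm topology and the weak topology of a normed space. Topological terms refer to $\tau$ unless $\sigma$ is mentioned. The set $C\subset X$ is nonempty and convex, and $]x,y[\,=\{x+t(y-x)\mid 0<t<1\}$. A function $f$ is identified with the set-valued mapping $\{f\}$.

For $x\in C$, put

$$P(x)=\{y\in C\mid\Phi(x,y)\cap\,]-\infty,0[\,\ne\emptyset\},\qquad Q(x)=\{y\in C\mid\Phi(x,y)\cap\,]-\infty,0]\ne\emptyset\}.$$

To treat the two problems together, we set

$$S(x)=\begin{cases}P(x)&\text{for (Ssvep)},\\ \{y\in C\mid\Phi(x,y)\subset\,]-\infty,0[\,\}&\text{for (Wsvep)}.\end{cases}$$

Thus $S(x)\subset P(x)\subset Q(x)$, and $x$ solves the problem under consideration exactly when $S(x)=\emptyset$. Every notion defined through $S$ refers to that problem. We also write

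$$H(x)=\operatorname{cl}\operatorname{conv}S(x),\qquad M=\bigcap_{x\in C}Q(x).$$

### 2.1 Concepts of convexity and monotonicity

We call $\Phi$ *sign-convex* if, for every $x\in C$, the set $Q(x)$ is convex and

$$y\in P(x),\ z\in Q(x)\ \Longrightarrow\ ]z,y[\,\subset P(x).$$

The set $P(x)$ is then convex as well. For single-valued bifunctions this implication appears in [3,13]. Sign-convexity holds when every $h=f(x,\cdot)$ is convex. It also holds when every such $h$ is *explicitly quasi-convex*, that is, quasi-convex with $h<h(z)$ on $]z,y[$ whenever $h(y)<h(z)$.

A convex set is *relatively solid* if it is empty, or if its closed affine hull is a Baire space in which the set has nonempty interior. Every finite-dimensional convex set is relatively solid. In a Banach space the Baire requirement is automatic.

We call $\Phi$ *quasi-monotone* if, for all $x,y\in C$, we have $y\in Q(x)$ or $x\in Q(y)$. For a function, this says that $f(x,y)>0$ implies $f(y,x)\le0$. A stronger condition is

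$$y\notin S(x)\ \Longrightarrow\ x\in Q(y)\qquad\forall x,y\in C.\tag{PM}$$

For (Wsvep), condition (PM) is the *weak pseudo-monotonicity* of [1]. For (Ssvep), it follows from the *strong pseudo-monotonicity* of [1], which requires that $\Phi(x,y)\subset[0,+\infty]$ imply $\Phi(y,x)\subset\,]-\infty,0]$.

### 2.2 Concepts of continuity

For $x\in C$, let

$$G(x)=\{u\in Q(x)\mid x\notin S(u)\}.$$

A pair $(x,p)\in C\times C$ is *singular* if

$$p\in\operatorname{cl}_\sigma G(x)\quad\text{and}\quad p\notin Q(x).$$

There are no singular pairs when the sets $Q(x)$ are $\sigma$-closed in $C$.

We call $\Phi$ *sign-hemicontinuous at* $x\in C$ if, for every $y\in S(x)$ and $z\in C$, there are arbitrarily small $t>0$ such that

$$y\in P(x+t(z-x)).$$

The values of $t$ may depend on $y$ and $z$. A function $f$ has this property if it is *upper hemicontinuous* at $x$ in its first variable, in the weak sense used in [1]:

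$$\liminf_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)\qquad\forall y,z\in C.$$

Adapting [6], we say that $\Phi$ has the *upper sign property at* $x$ if, for every $y\in S(x)$, there are points $u\in\,]x,y[$ arbitrarily close to $x$ with $x\notin Q(u)$.

**Proposition 2.1** *Let $\sigma=\tau$. Assume the hypotheses of [1, Theorem 3.3] for (Ssvep), or those of [1, Theorem 3.5] for (Wsvep), with set of coerciveness $K$. Then $\Phi$ satisfies (PM), is sign-convex, is sign-hemicontinuous on $K$, and has no singular pair in $C\times K$.*

*Proof* Condition (PM) was discussed above.

Let $a_i\in\Phi(x,y_i)$ for $i=1,2$, and let $y\in\,]y_1,y_2[$. Explicit convex quasi-convexity provides $a\in\Phi(x,y)$ with $a\le\max\{a_1,a_2\}$, and with strict inequality if $\Phi(x,y_1)\ne\Phi(x,y_2)$. The first assertion makes $P(x)$ and $Q(x)$ convex. The second applies when $y_1\in P(x)$ and $y_2\in Q(x)\setminus P(x)$, and completes the proof of sign-convexity.

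Let $x\in K$, $y\in S(x)$ and $z\in C$. The hemicontinuity assumptions of [1] provide positive $t_n\to0$ and $a_n\in\Phi(x+t_n(z-x),y)$ with $\limsup a_n\le a$. Here $a$ is any prescribed element of $\Phi(x,y)$ in the strong case, and some element of it in the weak case. In both cases we can have $a<0$, so $a_n<0$ for large $n$.

Finally, let $x\in C$ and $p\in K\setminus Q(x)$, so that $\Phi(x,p)\subset\,]0,+\infty]$. In the weak case, the assumed $u$-lower semicontinuity gives $\Phi(x,u)\subset\,]0,+\infty]$ for $u$ near $p$, hence $u\notin G(x)$. In the strong case, the assumed $l$-lower semicontinuity gives $\Phi(x,u)\cap\,]0,+\infty]\ne\emptyset$ for $u$ near $p$. Strong pseudo-monotonicity then yields $x\in S(u)$, so again $u\notin G(x)$. □

## 3 Existence of solutions of set-valued equilibrium problems

We work under the following assumptions.

- **(A1)** $\Phi(x,x)\subset[0,+\infty]$ for every $x\in C$.
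- **(A2)** $\Phi$ is quasi-monotone in the case of (Ssvep), and weakly pseudo-monotone in the case of (Wsvep).
- **(A3)** $\Phi$ is sign-convex.

In both cases $\Phi$ is quasi-monotone. For $p\in C$, define

$$W(p)=\{x\in C\mid x\in\,]p,y[\ \text{ for some }y\in S(x)\}.$$

**Lemma 3.1** *Assume (A1)–(A3), and let $p,x\in C$.*

*(a) The point $x$ is not a convex combination of points of $Q(x)$ in which some point of $P(x)$ has positive weight. In particular, $x\in W(p)$ implies $p\notin Q(x)$, and sign-hemicontinuity at a point implies the upper sign property there.*

*(b) If $p\notin Q(x)$ and $S(p)\ne\emptyset$, then $x\in H(p)$.*

*(c) If $\Phi$ is sign-hemicontinuous at $p$ and $y\in S(p)$, then $]p,y[$ contains points of $W(p)$ arbitrarily close to $p$. Moreover, $p\in H(p)$.*

*Proof* (a) By (A3), such a combination belongs to $P(x)$, whereas $x\notin P(x)$ by (A1). For the last assertion, take $z=y$ in the definition of sign-hemicontinuity.

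(b) In the weak case, (PM) gives $x\in S(p)$. In the strong case, $x\in Q(p)$ by quasi-monotonicity, so $]x,y[\,\subset P(p)=S(p)$ for any $y\in S(p)$.

(c) Put $p_t=p+t(y-p)$. There are arbitrarily small $s\in\,]0,1[$ with $y\in P(p_s)$. In the strong case, each such $p_s$ belongs to $W(p)$. In the weak case, fix one such $s$. For $0<t<s$, part (a) gives $p_t\notin Q(p_s)$. Hence $p_s\in S(p_t)$ by (PM), and $p_t\in W(p)$.

By (a) and (b), $W(p)\subset H(p)$. Since $H(p)$ is closed, it contains $p$. □

The next lemma is our substitute for lower semicontinuity. It uses monotonicity to find sublevel sets that stay away from $p$ within a given plane.

**Lemma 3.2** *Assume (A1)–(A3). Let $u_1,u_2\in W(p)$ be such that $p,u_1,u_2$ affinely span a plane $\Pi$, and let $\Phi$ be sign-hemicontinuous at $u_1$ and $u_2$. Then there is $v\in\,]u_1,u_2[$ such that*

$$p\notin\operatorname{cl}(Q(v)\cap\Pi).$$

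*Proof* Choose $y_i\in S(u_i)$ with $u_i\in\,]p,y_i[$, and let $m$ be the midpoint of $u_1$ and $u_2$. Sign-hemicontinuity gives $v_i\in\,]u_i,m[$ with $y_i\in P(v_i)$, for $i=1,2$. By quasi-monotonicity and symmetry, we may assume that $v_2\in Q(v_1)$.

Since $v_1\in\,]u_1,v_2[$ and $u_1\in\,]p,y_1[$, the point $v_1$ is interior, relative to $\Pi$, to the nondegenerate triangle with vertices $p,y_1,v_2$. It remains interior when $p$ is replaced by any $p'\in\Pi$ close enough to $p$. By Lemma 3.1(a), no such $p'$ belongs to $Q(v_1)$. Take $v=v_1$. □

We can now prove the Minty lemma for closures.

**Proposition 3.3** *Assume (A1)–(A3). Let $p\in C$, let $N$ be a neighborhood of $p$, and put $W=W(p)\cap N$. Suppose that*

1. *for every $x\in W\cup\{p\}$, $\Phi$ is sign-hemicontinuous at $x$ and $\operatorname{conv}S(x)$ is relatively solid;*
2. *$p\in\operatorname{cl}\operatorname{conv}(S(x)\cup M)$ for every $x\in W$.*

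*Then $S(p)=\emptyset$.*

*Proof* Suppose that $S(p)\ne\emptyset$, and translate so that $p=0$. Let $A$ be the closed affine hull of $S(0)$. It is a Baire space. By Lemma 3.1 it contains $0$ and $W$, so it is a linear subspace. Put

$$D=\{\lambda y\mid\lambda>0,\ y\in S(0)\}\subset A.$$

By Lemma 3.1(c), every ray of $D$ contains points of $W$ arbitrarily close to $0$.

*Step 1. The cone $D$ is convex.*

In the strong case this follows from the convexity of $S(0)=P(0)$. In the weak case, let $d$ be a linear combination of $y_1,y_2\in S(0)$ with positive coefficients. We show that $d\in D$.

If $y_1,y_2$ are linearly dependent, they lie on the same open ray, because the convex set $P(0)$ does not contain $0$. Then $d\in D$.

Otherwise, let $\Pi$ be their span and choose $u_i\in W\cap\,]0,y_i[$. Lemma 3.2 and (PM) provide $v\in\,]u_1,u_2[$ such that

$$v\in S(x)\quad\text{for all }x\in C\cap\Pi\text{ close enough to }0.\tag{3.1}$$

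In particular $v\in S(0)$, so we may assume that $d$ is not a positive multiple of $v$. Then some positive multiple $w$ of $d$ belongs to $]v,y_i[$, for $i=1$ or $i=2$.

By sign-hemicontinuity at $0$ and (3.1), there is $t\in\,]0,1[$ with $y_i\in P(tw)$ and $v\in S(tw)$. The point $tw$ is a convex combination of $0,v,y_i$ with positive weights. Lemma 3.1(a) gives $0\notin Q(tw)$, and (PM) gives $tw\in S(0)$. Thus $d\in D$.

*Step 2. For every $x\in W$, we have $S(x)\cup M\subset A$.*

Choose $y\in S(x)$ with $x\in\,]0,y[$. Let $z\in S(x)\cup M$ and put $x_t=x+t(z-x)$. There is $s\in\,]0,1]$ such that

$$x_s\in Q(x_t)\qquad\forall t\in\,]0,s[.\tag{3.2}$$

Indeed, if $z\in M$, take $s=1$. If $z\in S(x)$, use sign-hemicontinuity to choose $s\in\,]0,1[$ with $z\in P(x_s)$. Lemma 3.1(a) gives $x_t\notin Q(x_s)$ for $0<t<s$, and (3.2) follows by quasi-monotonicity.

By sign-hemicontinuity again, there is $t\in\,]0,s[$ with $y\in P(x_t)$. The point $x_t$ is a convex combination of $0,y,x_s$ with positive weights. Hence $0\notin Q(x_t)$, by (3.2) and Lemma 3.1(a). Lemma 3.1(b) gives $x_t\in H(0)\subset A$. Since also $x\in A$, we obtain $z\in A$.

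*Step 3. A countable covering of $A$.*

By Step 1, $D$ contains $\operatorname{conv}S(0)$, so it has nonempty interior in $A$. Since $D$ is a cone, we can choose $y\in S(0)\cap\operatorname{int}_AD$. Fix a sequence $x_j\in W\cap\,]0,y[$ converging to $0$, and points $y_j\in S(x_j)$ with $x_j\in\,]0,y_j[$.

Let $A_j$ be the closed affine hull of $S(x_j)$. By Step 2, $A_j\subset A$. Consider the closed convex set

$$B_j=A_j\cap\operatorname{cl}(P(x_j)\cap A).$$

It contains $H(x_j)$, and therefore contains $y_j$ and, by Lemma 3.1(c), $x_j$.

It also contains $0$. Indeed, $A_j$ contains the line through $x_j$ and $y_j$, so $0\in A_j$. For $z\in M$, Step 2 and (A3) give $]z,y_j[\,\subset P(x_j)\cap A$. Thus the closed convex set $\operatorname{cl}(P(x_j)\cap A)$ contains $S(x_j)\cup M$, and it contains $0$ by assumption 2.

Put $Z_j=(B_j-x_j)\cap(x_j-B_j)$. We claim that

$$A=\bigcup_{j,k\ge1}kZ_j.\tag{3.3}$$

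Let $h\in A$. If $h\in\mathbb Ry$, then $x_j\pm h/k\in[0,y_j]\subset B_j$ for large $k$.

Otherwise, let $\Pi=\operatorname{span}\{y,h\}$. For small $\varepsilon>0$, both $y+\varepsilon h$ and $y+2\varepsilon h$ belong to $D$. Choose a point of $W$ on each of the two corresponding rays and apply Lemma 3.2. Then do the same with $-h$ in place of $h$. This gives points $v^+,v^-\in C\cap\Pi$, strictly on opposite sides of the line $\mathbb Ry$, such that

$$0\notin\operatorname{cl}(Q(v^\pm)\cap\Pi).$$

For large $j$ we therefore have $x_j\notin Q(v^\pm)$, and Lemma 3.1(b) yields $v^\pm\in H(x_j)\subset B_j$. Thus $B_j$ contains $\operatorname{conv}\{0,y_j,v^+,v^-\}$, which is a neighborhood of $x_j$ in $\Pi$. This proves (3.3).

*Step 4. The contradiction.*

The sets $Z_j$ are closed, convex and symmetric. Since $A$ is a Baire space, (3.3) shows that one of them has nonempty interior in $A$, and so is a neighborhood of $0$ in $A$. For that $j$,

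$$A_j=A\qquad\text{and}\qquad x_j\in\operatorname{int}_A\operatorname{cl}(P(x_j)\cap A).$$

The convex set $P(x_j)\cap A$ contains $\operatorname{conv}S(x_j)$, which has nonempty interior in $A_j=A$. A convex set with nonempty interior has the same interior as its closure. Hence $x_j\in P(x_j)$, contrary to (A1). □

We shall use the Knaster–Kuratowski–Mazurkiewicz lemma [14] in the following form. If $L_0,\dots,L_n$ are closed subsets of the standard simplex of $\mathbb R^{n+1}$, and each point $\lambda$ of the simplex belongs to some $L_i$ with $\lambda_i>0$, then $\bigcap_iL_i\ne\emptyset$. The alternative used below, between this covering property and the existence of a local Minty solution, is an idea of Aussel and Hadjisavvas [2].

**Theorem 3.4** *Consider (Ssvep) or (Wsvep). Assume (A1)–(A3) and the following conditions.*

- **(A4)** *There are a $\sigma$-compact set $K\subset C$ and $y_0\in K$ such that $y_0\in S(x)$ for every $x\in C\setminus K$.*
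- **(A5)** *$\Phi$ has the upper sign property at every point of $K$.*
- **(A6)** *There is an open set $N\supset K$ such that, for every singular pair $(x,p)\in(C\cap N)\times K$, $\Phi$ is sign-hemicontinuous at $x$ and at $p$, and $\operatorname{conv}S(x)$ and $\operatorname{conv}S(p)$ are relatively solid.*

*Then the problem has a solution in $K$. If (PM) holds, as it does by (A2) in the weak case, then the solution set equals $M$ and is convex and $\sigma$-compact.*

*Proof* We begin with two criteria for being a solution.

*Claim 1. If $x\in Q(u)$ for all $u\in C$ in some $\sigma$-neighborhood of $x$, then $x\in K$ and $S(x)=\emptyset$.*

If $x\notin K$, the points $u\in\,]x,y_0[$ near $x$ lie outside $K$. They satisfy $y_0\in S(u)$, hence $x\notin Q(u)$ by Lemma 3.1(a), a contradiction. So $x\in K$, and (A5) gives $S(x)=\emptyset$.

*Claim 2. Let $p\in K$. Suppose that $p\in\operatorname{cl}_\sigma G(x)$ for every $x\in C$, and that $p\in\operatorname{cl}\operatorname{conv}(S(x)\cup M)$ whenever $S(x)\ne\emptyset$. Then $S(p)=\emptyset$.*

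Otherwise, (A5) provides $x\in C\cap N$ with $p\notin Q(x)$. The pair $(x,p)$ is singular, so (A6) applies at $p$. By Lemma 3.1(a), the pair $(x,p)$ is also singular for every $x\in W(p)\cap N$. All the assumptions of Proposition 3.3 therefore hold, and $S(p)=\emptyset$, a contradiction.

*Existence.* Suppose that there is no solution. For $y\in C$, put

$$R(y)=\{u\in C\mid y\notin Q(u)\}.$$

Quasi-monotonicity gives $R(y)\subset G(y)$, and Lemma 3.1(b) gives $R(y)\subset H(y)$.

Given $y_1,\dots,y_n\in C$, define $\pi(\lambda)=\sum_{i=0}^n\lambda_iy_i$ on the standard simplex, and consider the closed sets

$$L_0=\pi^{-1}(K),\qquad L_i=\pi^{-1}(\operatorname{cl}_\sigma R(y_i))\quad(1\le i\le n).$$

Suppose that some $\lambda$ belongs to no $L_i$ with $\lambda_i>0$, and put $x=\pi(\lambda)$. Then $x$ has a $\sigma$-neighborhood $U$ that misses $R(y_i)$ whenever $i\ge1$ and $\lambda_i>0$, and misses $K$ if $\lambda_0>0$. For $u\in U\cap C$, every $y_i$ with $\lambda_i>0$ belongs to $Q(u)$, so $x\in Q(u)$. By Claim 1, $x$ is a solution, which has been excluded.

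The Knaster–Kuratowski–Mazurkiewicz lemma now shows that the sets $K\cap\operatorname{cl}_\sigma R(y)$, $y\in C$, have the finite intersection property. By compactness they have a common point $p$. Each $H(y)$ is closed and convex, hence $\sigma$-closed. Therefore

$$p\in H(y)\cap\operatorname{cl}_\sigma G(y)\qquad\forall y\in C.$$

By Claim 2, $p$ is a solution. This contradiction proves existence. Every solution lies in $K$ by (A4).

*The solution set.* Under (PM), every solution belongs to $M$, and the converse follows from Claim 1. The set $M$ is convex by (A3).

Let $p\in\operatorname{cl}_\sigma M\subset K$. Since the points of $M$ are solutions, $M\subset G(x)$ for every $x\in C$. Also $\operatorname{cl}_\sigma M=\operatorname{cl}M$, by convexity. Claim 2 shows that $p$ is a solution. Hence $M$ is a $\sigma$-closed subset of $K$. □

**Remark 1** By Proposition 2.1 and Lemma 3.1(a), Theorem 3.4 contains [1, Theorems 3.3 and 3.5], for which (A6) is vacuous. It also shows that the convexity of $K$ and the concave quasi-convexity, used there to obtain a convex solution set, are unnecessary.

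In the following consequences, no lower semicontinuity and no closedness of sublevel sets is assumed.

**Corollary 3.5** *Assume (A1)–(A4), and let $\Phi$ be sign-hemicontinuous on $C\cap N$ for some open set $N\supset K$. The conclusions of Theorem 3.4 hold in each of the following cases:*

1. *$\operatorname{conv}S(x)$ is relatively solid for every $x\in C\cap N$;*
2. *$C$ is finite-dimensional;*
3. *$(X,\tau)$ is a Banach space, $C$ has nonempty interior in its closed affine hull, and every $S(x)$ is open in $C$.*

*Proof* Lemma 3.1(a) gives (A5). In case 1, condition (A6) is immediate, and case 2 is a particular instance of case 1. In case 3, the relative interior of $C$ is dense in $C$. Hence every nonempty $S(x)$ contains a nonempty open subset of the closed affine hull of $C$, and case 1 applies. □

Thus, in finite dimension, the lower semicontinuity can be deleted from both theorems of [1] once their hemicontinuity assumption holds on a neighborhood of $K$ in $C$. When $K=C$, nothing is required in exchange. For a function $f$, the openness in case 3 holds if each $f(x,\cdot)$ is *upper* semicontinuous in norm, and $K$ need only be weakly compact.

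The usual truncation argument, see [3,8], allows a weaker coercivity condition.

**Corollary 3.6** *Let $C\subset\mathbb R^n$ be closed and convex. Let $f:C\times C\to\mathbb R$ be quasi-monotone, zero on the diagonal, explicitly quasi-convex in its second variable and upper hemicontinuous in its first. Suppose that, for some $r>0$, the set $C_r=\{x\in C\mid\|x\|\le r\}$ is nonempty, and every $x\in C$ with $\|x\|=r$ admits $z\in C$ with $\|z\|<r$ and $f(x,z)\le0$. Then there is $x_0\in C_r$ with $f(x_0,y)\ge0$ for all $y\in C$.*

*Proof* Corollary 3.5, applied to the strong problem on $C_r$ with $K=C_r$, gives a solution $x_0$ on $C_r$. There is $z\in Q(x_0)$ with $\|z\|<r$; if $\|x_0\|<r$, take $z=x_0$. If $f(x_0,y)<0$ for some $y\in C$, then $]z,y[\,\subset P(x_0)$. This segment meets $C_r$, a contradiction. □

For compact $C$ and large $r$, this is the statement displayed in the introduction. Our first example shows that its hypotheses imply none of the closedness or semicontinuity conditions recalled there.

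**Example 1** Let $C=[0,1]^2$ and $g(x)=x_1-\sqrt{x_2}$. Put

$$f_0(x,y)=\begin{cases}\langle\nabla g(x),y-x\rangle&\text{if }x_2>0,\\ y_1-x_1&\text{if }x_2=y_2=0,\\ y_1-x_1-2&\text{if }x_2=0<y_2.\end{cases}$$

This function is upper semicontinuous in $x$, convex in $y$, and at most $g(y)-g(x)$. Let $E=\{(s,s^2)\mid0<s\le1\}$, $a=(1,1)$ and $b=(0,1)$. Define $f(x,y)=g(y)-g(x)$ for $x\in E$, and $f=f_0$ otherwise. Finally, raise two values by setting $f(a,0)=1$ and $f(0,b)=-1$.

Raising a value at an extreme point preserves convexity, so each $f(x,\cdot)$ is convex. The inequality $f(x,y)\le g(y)-g(x)$ fails only at $(a,0)$, and $f(a,0)+f(0,a)=0$. Hence $f(x,y)+f(y,x)\le0$ everywhere.

Moreover, $f\ge f_0$, with equality unless $x$ lies on the parabola $x_2=x_1^2$. Each line meets this parabola at most twice, so $f$ is upper hemicontinuous in $x$. Thus Corollary 3.6 applies, and indeed $b$ is a solution. On the other hand:

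- The function $f(0,\cdot)$ is not lower semicontinuous at $b$, which belongs to every set of coerciveness. So the theorems of [1] do not apply.
- The set $Q(0)=\{0\}\cup\{y\in C\mid y_2>0\}$ is not closed.
- The lower semicontinuous regularization of $f(0,\cdot)$ equals $-2$ at $0$. The regularized bifunction therefore fails the upper sign property used in [8].
- The mapping $P$ is not lower semicontinuous at $0$. Indeed, $c=(1,1/4)\in P(0)$ and $g(c)>0$, whereas $P(x)=\{g<0\}$ for $x\in E$. Likewise, $\{x\mid f(x,c)\ge0\}$ is not closed.
- The mapping $y\mapsto\{x\mid f(x,y)>0\}$ is not lower semicontinuous at $0$. Indeed, $f(a,0)>0$, whereas $f(x,(0,\varepsilon))<0$ for all $x$ near $a$ and all $\varepsilon\in\,]0,1]$.

The next example shows that hemicontinuity on $K$ alone does not suffice in Corollary 3.5, even in the plane and even if the upper sign property holds everywhere.

**Example 2** Let $C=\{x\in\mathbb R^2\mid0\le x_2\le x_1\le1\}$ and $I=\{x\in C\mid x_2=0\}$. On $C\setminus I$, put

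$$g(x)=\frac{x_1^2}{x_2}+\frac{x_2}{x_1}.$$

The projective change of variables $w=1/x_1$, $m=x_2/x_1$ preserves segments and turns $g$ into the convex function $1/(wm)+m$. Consequently,

$$\langle\nabla g(x),y-x\rangle\ge0\ \Longrightarrow\ g(y)\ge g(x)\ \Longrightarrow\ \langle\nabla g(y),x-y\rangle\le0.\tag{3.4}$$

Define

$$f(x,y)=\begin{cases}\arctan\langle\nabla g(x),y-x\rangle&\text{if }x\notin I,\\ x_1-y_1&\text{if }x,y\in I,\\ x_1-y_1-2&\text{if }x\in I\setminus\{0\},\ y\notin I,\\ 2+y_2&\text{if }x=0,\ y\notin I.\end{cases}$$

Then $f(x,x)=0$. On every segment, $f(x,\cdot)$ is convex or strictly monotone, so it is explicitly quasi-convex.

There is no solution. For $x\notin I$ we have $\langle\nabla g(x),x\rangle=x_1^2/x_2>0$, so $f(x,0)<0$. For $x\in I\setminus\{0\}$ we have $f(x,y)<0$ whenever $y\notin I$. Finally, $f(0,(1,0))<0$.

The bifunction is pseudo-monotone. For two points outside $I$ this is (3.4), and for two points of $I$ it is clear. For a mixed pair, we have just seen that one of $f(x,y)$ and $f(y,x)$ is negative.

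Condition (A4) holds with $y_0=(1,1)$ and

$$K=\{0\}\cup\{x\in C\setminus I\mid g(x)\le2\}.$$

This set is compact because $x_1^2\le2x_2$ on it.

Each $f(\cdot,y)$ is continuous off $I$, and is upper hemicontinuous at $0$ along $I$. Let $x\to0$ along a ray $x_2=mx_1$ with $m>0$. If $y\notin I$, then $f(x,y)<\pi/2<f(0,y)$. If $y=0$, then $f(x,y)<0=f(0,y)$. If $y\in I\setminus\{0\}$, then

$$\langle\nabla g(x),y-x\rangle=y_1\Big(\frac2m-\frac m{x_1}\Big)-\frac{x_1}m\longrightarrow-\infty,$$

so $f(x,y)\to-\pi/2<f(0,y)$. Hence $f$ is upper hemicontinuous on $K$. It satisfies every existence hypothesis of [1, Theorems 3.3 and 3.5] except lower semicontinuity.

The upper sign property also holds at the remaining points $x\in I\setminus\{0\}$. For $y\in I$ this is clear. For $y\notin I$, note that $g(u)\to+\infty$ as $u\to x$ from outside $I$. By (3.4), $f(u,y)<0$ for all $u\in C$ near $x$, and Lemma 3.1(a) applies.

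**Remark 2** Quasi-monotonicity is not enough for the weak problem in Corollary 3.5. In Example 2, put $\Phi(x,y)=\{f(x,y),1\}$ when $x\in I\setminus\{0\}$ and $y\in I$, and $\Phi(x,y)=\{f(x,y)\}$ otherwise. The sets $P(x)$ and $Q(x)$ do not change. For (Wsvep), we now have $S(x)=C\setminus I$ when $x\in I\setminus\{0\}$. By the last paragraph of the example, $\Phi$ is sign-hemicontinuous on the whole compact set $C$. Yet every $S(x)$ is nonempty.

Finally, relative solidity cannot be replaced by openness in $C$.

**Example 3** In $\ell^2$, consider the compact convex set

$$C=\Big\{x\ \Big|\ x_n\ge0\text{ for all }n,\ \sum_{n\ge1}nx_n\le1\Big\}$$

and the affine upper semicontinuous function $g(x)=-\sum_{n\ge1}(n-1)x_n$. The bifunction $f(x,y)=g(y)-g(x)$ is monotone and affine in each variable, and every $S(x)$ is open in $C$. However, $g>-1$ on $C$, while $g(e_n/n)\to-1$ for the unit vectors $e_n$. So there is no solution.

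## 4 Browder variational inclusions

Let $X$ be a real normed space, and let $F:C\rightrightarrows X^*$ have nonempty values. The operator $F$ is *quasi-monotone* if

$$\langle x^*,y-x\rangle>0\ \Longrightarrow\ \langle y^*,y-x\rangle\ge0$$

for all $x,y\in C$, $x^*\in F(x)$ and $y^*\in F(y)$. It is *upper demicontinuous from line segments at* $x$ if, for every $z\in C$, each weak\* open half-space containing $F(x)$ contains $F(x+t(z-x))$ for all small $t>0$.

Theorem 4.1 of [1], which extends a result of Shih and Tan [16], assumes upper semicontinuity from line segments on $K$. At the end of [1, Section 4], it is left open whether upper demicontinuity from line segments suffices. It does. Completeness and the norm boundedness of the images of segments can also be dropped. This application has no singular pairs, so it uses only the part of Theorem 3.4 that localizes the method of [2] to $K$.

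**Theorem 4.1** *Let $C$ be a nonempty convex subset of a real normed space $X$, and let $F:C\rightrightarrows X^*$. Suppose that*

1. *$F$ is quasi-monotone;*
2. *there are a weakly compact set $K\subset C$ and $y_0\in K$ such that $\sup_{x^*\in F(x)}\langle x^*,y_0-x\rangle<0$ for every $x\in C\setminus K$;*
3. *at every $x\in K$, the operator $F$ is upper demicontinuous from line segments and $F(x)$ is weak\* compact.*

*Then there is $x_0\in K$ such that, for every $y\in C$, some $x^*\in F(x_0)$ satisfies $\langle x^*,y-x_0\rangle\ge0$.*

*Proof* Let $\tau$ be the norm topology and $\sigma$ the weak topology. Put

$$s(x,w)=\sup_{x^*\in F(x)}\langle x^*,w\rangle,\qquad\varphi(x,y)=s(x,y-x).$$

The bifunction $\varphi$ is quasi-monotone and zero on the diagonal. It is convex and weakly lower semicontinuous in $y$. Hence the strong problem satisfies (A1)–(A4) and has no singular pair.

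Let $x\in K$, $y,z\in C$ and $x_t=x+t(z-x)$. By assumption 3,

$$\limsup_{t\downarrow0}s(x_t,w)\le s(x,w)<+\infty\qquad\forall w\in X.$$

Since $\varphi(x_t,y)\le(1-t)s(x_t,y-x)+t\,s(x_t,y-z)$, it follows that

$$\limsup_{t\downarrow0}\varphi(x_t,y)\le\varphi(x,y).\tag{4.1}$$

Thus (A5) holds. Theorem 3.4 gives $x_0\in K$ with $\varphi(x_0,\cdot)\ge0$ on $C$. The suprema are attained because $F(x_0)$ is weak\* compact. □

In finite dimension, Corollary 3.5 allows a perturbation that is not lower semicontinuous.

**Corollary 4.2** *Let $C\subset\mathbb R^n$ be nonempty, compact and convex. Let $F:C\rightrightarrows\mathbb R^n$ have compact values and be upper demicontinuous from line segments on $C$, and define $\varphi$ as above. Let $\psi:C\times C\to\mathbb R\cup\{+\infty\}$ be zero on the diagonal, convex in its second variable and upper hemicontinuous in its first. If $\varphi+\psi$ is quasi-monotone, then there is $x_0\in C$ such that*

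$$\max_{x^*\in F(x_0)}\langle x^*,y-x_0\rangle+\psi(x_0,y)\ge0\qquad\forall y\in C.$$

*Proof* The bifunction $\varphi+\psi$ is zero on the diagonal and convex in its second variable. The proof of (4.1) did not use monotonicity, so $\varphi+\psi$ is upper hemicontinuous in its first variable. Apply Corollary 3.5 to the strong problem with $K=C$. □

## 5 Conclusion

In the existence theorems of [1], lower semicontinuity serves to pass from the closures of the sublevel sets to the sets themselves. Proposition 3.3 shows that this passage can be avoided when the bifunction is sign-hemicontinuous near the set of coerciveness and the sets $\operatorname{conv}S(x)$ are relatively solid. In finite dimension solidity is automatic, so the only continuity needed is along line segments. Examples 2 and 3 show that neither requirement can simply be omitted.
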